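\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\npar}{\operatorname{par}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\pagestyle{headings}

\title{\textbf{Valuation Algebras with Finitely Many Parameters and Potentials on Powers of Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local computation on a family of compatible frames (f.c.f) works for probability potentials, for belief functions and for the max/product algebra. We ask what else it can work for. We consider abstract valuation algebras which contain events, have real weights and satisfy conditions of monotonicity, separation and compactness. Valuations are not assumed to be functions or set functions on frames, and no linear or differentiable structure is assumed. Suppose that the valuations on one nontrivial frame can be described by finitely many real parameters. If projection does not preserve unit elements, it is shown that there is an integer $r$ such that the valuations on every frame $\Theta$ are complex potentials on $\Theta^r$, combined by multiplication and projected by summation. Their number of parameters is the number of orbits on $\Theta^r$ of a transitive permutation group of degree $r$. Every $r$ occurs, and so do non-real potentials. If projection preserves unit elements, the algebra either lies in the max/product algebra or contains all belief functions. The main step is a topological argument which produces an addition of valuations from combination and projection alone.
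\end{abstract}

\tableofcontents


\section{Introduction}

Local computation rests on a few algebraic laws for combination and projection. They were isolated in \cite{ss90} and define valuation algebras \cite{k03}. In \cite{k18}, building on \cite{k17}, three numerical instances are studied on families of compatible frames (f.c.f). The probability potentials, which come from probabilistic argumentation structures (PAS), have one parameter for each element of a frame. They allow local computation, but they are not \textit{stable}: projection does not preserve their unit elements. The set potentials of Dempster-Shafer theory are stable and form an information algebra, at the price of exponentially many parameters. The max/product algebra is an information algebra with few parameters. Is this pattern accidental? And which other calculi allow exact local computation with messages of manageable size?

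This paper answers these questions for the class of \textit{numerical} valuation algebras, defined in Section \ref{sec:alg}. Their elements are points of abstract metrizable spaces. We assume that finitely many real parameters suffice on one nontrivial frame. The main result, Theorem \ref{th:main}, says that such an algebra, unless it is stable, is a sum/product algebra of complex potentials on the power frames $\Theta^r$, for some integer $r$. The case $r=1$ is probability. Moments of order $r$ of random potentials give examples for every $r$, and there are further examples built from non-commuting matrices. A stable algebra either lies in the max/product algebra or contains the set potentials. So the number of parameters on a frame with $n$ elements is either bounded by a polynomial in $n$ or at least $2^n-1$. In the first case all computation is done by sums and products or by maxima and products.

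Axiomatic derivations of uncertainty calculi usually fix the form of the objects in advance. Cox's theorem \cite{cox46,hal99} and its relatives \cite{wey94} start from one degree of belief for each proposition. Derivations of Dempster's rule \cite{dp86,sm90} start from belief functions. The semiring valuation algebras of \cite{kw08} consist by definition of functions on frames. Here the form of the valuations is part of the conclusion. In spirit the result is closer to the characterization of partition functions in \cite{fls07}. There the hypotheses are linear conditions on ranks and positivity, whereas here the linear structure must first be constructed. The cones which appear for $r=2$ are known from other subjects \cite{sor94,rob16,dw20}, see Section \ref{sec:few}.

In Section \ref{sec:maps} projection is extended to arbitrary maps between finite sets. Section \ref{sec:lik} studies likelihood functions and separates off the max/product algebra, using the tensor power argument of \cite{an11}. Section \ref{sec:lot} contains the central step. A certain compact group of valuations is shown to be contractible and hence trivial. This yields valuations which behave like lotteries, and with them an addition of valuations. No bound on the number of parameters is needed for this. In Section \ref{sec:pow} such a bound is used to show that $r$ is an integer and to construct the potentials on $\Theta^r$. Section \ref{sec:few} draws consequences for algebras with few parameters.


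\section{Valuation Algebras on Families of Compatible Frames} \label{sec:alg}

\subsection{Frames, Valuations and Events}

We refer to \cite{sh76,k18} for f.c.f and recall what is needed. The frames are finite nonempty sets. They form a join-semilattice $(\mathcal{F};\leq)$ whose bottom element is a one-element frame $\E$. If $\Lambda\leq\Theta$, every $\theta\in\Theta$ is compatible with exactly one element $t_\Lambda(\theta)$ of $\Lambda$. The maps $t_\Lambda$ are surjective and compose. They identify $\Theta_1\vee\cdots\vee\Theta_n$ with the set of \textit{compatible} tuples in $\Theta_1\times\cdots\times\Theta_n$. Frames are \textit{independent} if all tuples are compatible. For $\Lambda\leq\Theta_1,\Theta_2$, the relation $\Theta_1\bot\Theta_2\vert\Lambda$ means that any two elements with the same image in $\Lambda$ are compatible.

Throughout, the f.c.f is assumed to be \textit{rich}: for every frame there is an independent frame with at least two elements. By iteration, there are then arbitrarily large frames independent of a given one. A multivariate model with infinitely many nontrivial variables is rich. So is the family of partitions of the Cantor set into finitely many clopen blocks.

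\begin{definition} \textit{Valuation Algebra with Events:}
Let $\Psi$ be the disjoint union of sets $\Psi_\Theta$, $\Theta\in\mathcal{F}$, and write $d(\phi)=\Theta$ for $\phi\in\Psi_\Theta$. Suppose that there are a combination $\phi\cdot\psi$, projections $\pi_\Lambda(\phi)\in\Psi_\Lambda$ for $\Lambda\leq d(\phi)$, and an element $e_S\in\Psi_\Theta$ for each frame $\Theta$ and each $S\subseteq\Theta$. We call $\Psi$ a valuation algebra with events if the following hold.
\begin{description}
\item[V1] \textit{Semigroup:} Combination is associative and commutative, and $d(\phi\cdot\psi)=d(\phi)\vee d(\psi)$.
\item[V2] \textit{Projection:} $\pi_{d(\phi)}(\phi)=\phi$, and $\pi_\Lambda(\pi_\Theta(\phi))=\pi_\Lambda(\phi)$ for $\Lambda\leq\Theta\leq d(\phi)$.
\item[V3] \textit{Combination:} If $\Lambda\leq d(\phi),d(\psi)$ and $d(\phi)\bot d(\psi)\vert\Lambda$, then $\pi_{d(\phi)}(\phi\cdot\psi)=\phi\cdot\pi_\Lambda(\psi)$.
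\item[V4] \textit{Events:} $\one_\Theta=e_\Theta$ is a unit element of $\Psi_\Theta$. For $S\subseteq\Theta$ and $S'\subseteq\Lambda$ we have $e_S\cdot e_{S'}=e_U$, where $U\subseteq\Theta\vee\Lambda$ is the set of compatible pairs in $S\times S'$.
\item[V5] \textit{Determination:} If $\Lambda\leq\Theta$ and $t_\Lambda$ is injective on $S\subseteq\Theta$, then $\pi_\Lambda(e_S)=e_{t_\Lambda(S)}$, and $\pi_\Lambda(\phi\cdot e_S)\cdot e_S=\phi\cdot e_S$ for all $\phi\in\Psi_\Theta$.
\end{description}
The algebra is \textit{stable} if $\pi_\Lambda(\one_\Theta)=\one_\Lambda$ whenever $\Lambda\leq\Theta$.
\end{definition}

Axioms V1 to V3 are the laws of local computation which \cite{k18} establishes for probability potentials. They also hold in every information algebra in the sense of that paper. The valuation $e_S$ states that the answer lies in $S$. Axiom V5 says that projection loses nothing if the answer to the coarser question is known to determine the answer to the finer one.

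\subsection{Numerical Valuation Algebras}

For $\phi,\psi\in\Psi_\Theta$, $S\subseteq\Theta$ and $\theta\in\Theta$ we put
\[
Z(\phi)=\pi_\E(\phi),\qquad \ip{\phi}{\psi}=Z(\phi\cdot\psi),\qquad pl_\phi(S)=\ip{\phi}{e_S},\qquad \ell_\phi(\theta)=pl_\phi(\{\theta\}).
\]
We call $Z(\phi)$ the \textit{weight}, $pl_\phi$ the \textit{plausibility function} and $\ell_\phi$ the \textit{likelihood function} of $\phi$.

\begin{definition} \textit{Numerical Valuation Algebra:}
A valuation algebra with events is called numerical if the following hold.
\begin{description}
\item[N1] \textit{Weights:} $\Psi_\E$ is $[0,\infty)$ under multiplication, and the empty event of $\E$ is $0$.
\item[N2] \textit{Plausibility:} $S\subseteq S'$ implies $pl_\phi(S)\leq pl_\phi(S')$. If $\ell_\phi$ vanishes everywhere, then $Z(\phi)=0$.
\item[N3] \textit{Separation:} If $\phi,\phi'\in\Psi_\Theta$ and $\ip{\phi}{\psi}=\ip{\phi'}{\psi}$ for all $\psi\in\Psi_\Theta$, then $\phi=\phi'$.
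\item[N4] \textit{Compactness:} Each $\Psi_\Theta$ is a metrizable space, $\Psi_\E$ has its usual topology, combination and projection are continuous, and $\{\phi\in\Psi_\Theta:Z(\phi)\leq1\}$ is compact.
\end{description}
The \textit{number of parameters} $\npar(\Theta)$ is the least $D$ for which there is a continuous injection $\Psi_\Theta\to\R^D$. It is $\infty$ if there is no such $D$.
\end{definition}

Axiom N3 asks that different valuations can be told apart by some further information. It does not ask that $pl_\phi$ determine $\phi$. The identification in N1 may be composed with $a\mapsto a^\gamma$, $\gamma>0$, without affecting the axioms. We call this a \textit{change of scale}. By Brouwer's invariance of domain, a continuous injection of a nonempty open subset of $\R^n$ into $\Psi_\Theta$ implies $\npar(\Theta)\geq n$.

\begin{example} \textit{Known Algebras:}
The three algebras of \cite{k18} are numerical. \textit{Probability potentials} are the functions $\Theta\to[0,\infty)$, combined by multiplication and projected by summation. The \textit{max/product algebra} has maximization in place of summation. In both, $e_S$ is the indicator function of $S$. \textit{Set potentials} assign nonnegative masses to subsets of $\Theta$. They are combined by the non-normalized rule of Dempster and projected by moving the mass of $S$ to $t_\Lambda(S)$, and $e_S$ is the unit mass on $S$. We always discard the mass of the empty set.
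\end{example}

For an integer $r\geq1$, regard the elements of $\Theta^r$ as maps $x:\{1,\ldots,r\}\to\Theta$. Let $\Phi^{(r)}_\Theta$ be the set of all functions $T:\Theta^r\to\C$, which we call \textit{potentials of order $r$}. For potentials $T_1,T_2$ on the frames $\Theta_1,\Theta_2$, and $T$ on a frame finer than $\Lambda$, define
\[
(T_1\cdot T_2)(x)=T_1(t_{\Theta_1}\circ x)\,T_2(t_{\Theta_2}\circ x),\qquad
\pi_\Lambda(T)(y)=\sum_{x:\,t_\Lambda\circ x=y}T(x).
\]
Let $e_S$ be the indicator function of $S^r$. These are the usual operations on potentials, applied to the power frames. Axioms V1 to V5 hold, since the hypotheses of V3 and V5 pass to $r$-th powers. The algebra $\Phi^{(r)}$ is not numerical, but it has numerical subalgebras.

\begin{example} \label{ex:mat} \textit{Moments and Matrix Potentials:}
Assign to the elements $\theta\in\Theta$ positive semidefinite complex matrices $\rho_\theta$ of some common size, and put
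\begin{equation} \label{eq:trace}
T(x)=\tr(\rho_{x(1)}\cdots\rho_{x(r)}).
\end{equation}
Let $\Psi_\Theta$ be the closure of the set of these potentials, over all sizes. Combination corresponds to Kronecker products and projection to sums of matrices, so $\Psi$ is a subalgebra of $\Phi^{(r)}$. Direct sums show that $\Psi_\Theta$ is a convex cone. The function $pl_T(S)=\tr((\sum_{\theta\in S}\rho_\theta)^r)$ is monotone, and H\"older's inequality for traces gives $|T(x)|^r\leq\prod_j\ell_T(x(j))$. Both facts pass to the closure and yield N2 and N4. Since $\Psi_\Theta$ is closed under complex conjugation, two potentials $T,T'$ as in N3 satisfy $\sum_x|T(x)-T'(x)|^2=0$. So $\Psi$ is numerical.

The same holds if only diagonal matrices are used. Then (\ref{eq:trace}) takes the form $\sum_\omega p(\omega)\prod_j q_\omega(x(j))$. These are the moments of order $r$ of a PAS in which assumption $\omega$ has probability $p(\omega)$ and implies the probability potential $q_\omega$.
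\end{example}

\subsection{The Main Theorem}

An \textit{embedding} is a continuous injective map which preserves labels, combination, projection, events and weights. By N4, an embedding of a numerical algebra is proper on each $\Psi_\Theta$, that is, preimages of compact sets are compact. So it is a homeomorphism onto a closed set.

\begin{theorem} \label{th:main}
Let $\Psi$ be a numerical valuation algebra on a rich f.c.f. Assume that $\npar(\Theta)<\infty$ for at least one frame $\Theta$ with two or more elements. Then, after a change of scale, exactly one of the following holds.
\begin{enumerate}
\item The map $\phi\mapsto\ell_\phi$ embeds $\Psi$ into the max/product algebra.
\item There are an integer $r\geq1$, a transitive group $G$ of permutations of $\{1,\ldots,r\}$ and an embedding of $\Psi$ into $\Phi^{(r)}$. For every frame $\Theta$, the image of $\Psi_\Theta$ is a closed convex cone which contains $x\mapsto\prod_jp(x(j))$ for all $p:\Theta\to[0,\infty)$. Its complex span is the space of all $G$-invariant functions on $\Theta^r$, and
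\begin{equation} \label{eq:cycle}
\npar(\Theta)=\frac{1}{|G|}\sum_{\sigma\in G}|\Theta|^{\,\mathrm{cyc}(\sigma)},
\end{equation}
where $\mathrm{cyc}(\sigma)$ is the number of cycles of $\sigma$.
\item $\Psi$ is stable and the algebra of set potentials embeds into $\Psi$. In particular, $\npar(\Theta)\geq2^{|\Theta|}-1$ for every frame $\Theta$.
\end{enumerate}
\end{theorem}

The cases exclude each other. The first and third are stable, while $Z(\one_\Theta)=|\Theta|^r$ in the second. In the first case $Z(\phi)=\max\ell_\phi$, which fails for set potentials. The next four sections show that one of the cases occurs. From now on $\Psi$ is numerical. The assumption on the number of parameters is made only where it is stated.


\section{Transport along Arbitrary Maps} \label{sec:maps}

Events allow us to copy a valuation from one frame to another, much as diagonal elements provide substitutions in cylindric algebras \cite{hmt71}. This frees the theory from the particular f.c.f.

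\begin{theorem} \label{th:maps}
One can assign to every finite set $X$ a metrizable commutative topological monoid $\Psi(X)$ with unit $\one_X$, and to every map $f:X\to Y$ continuous maps $f^*:\Psi(Y)\to\Psi(X)$ and $f_*:\Psi(X)\to\Psi(Y)$, such that the following hold.
\begin{enumerate}
\item $(gf)^*=f^*g^*$ and $(gf)_*=g_*f_*$, and identity maps act as identities. Each $f^*$ is a monoid homomorphism. If $f$ is bijective, then $f_*=(f^*)^{-1}$.
\item $f_*(\phi\cdot f^*\psi)=f_*\phi\cdot\psi$.
\item Let $f:X\to U$ and $g:Y\to U$, and let $a,b$ be the two projections of $P=\{(x,y):f(x)=g(y)\}$. Then $f^*g_*=a_*b^*$.
\item $\Psi(\Theta)=\Psi_\Theta$ for every frame. For $f=t_\Lambda:\Theta\to\Lambda$ we have $f^*\psi=\psi\cdot\one_\Theta$ and $f_*=\pi_\Lambda$. For an inclusion $i:S\to\Theta$ we have $i_*\one_S=e_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By richness, every finite set can be identified with a subset of a frame. So we consider only such subsets, each taken together with its frame. For $S\subseteq\Theta$ let $\Psi(S)=\{\phi\in\Psi_\Theta:\phi\cdot e_S=\phi\}$. This is a closed subsemigroup with unit $e_S$.

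Let $S\subseteq\Theta$ and $S'\subseteq\Lambda$. Call $f:S\to S'$ \textit{canonical} if $\Lambda\leq\Theta$ and $f$ is a restriction of $t_\Lambda$. In this case put $f^*\psi=\psi\cdot e_S$ and $f_*\phi=\pi_\Lambda(\phi)$. Since $\Lambda\bot\Theta\vert\Lambda$, axiom V3 gives $\pi_\Lambda(\psi\cdot\phi)=\psi\cdot\pi_\Lambda(\phi)$. With V2 and V4, this shows that $f_*\phi\in\Psi(S')$ and that items 1 and 2 hold for canonical maps. The statement on bijections is V5.

Next, call $f:S\to S'$ \textit{direct} if every $x\in S$ is compatible with $f(x)$. Its graph is then a subset of $\Theta\vee\Lambda$, with a canonical bijection $a$ onto $S$ and a canonical map $b$ to $S'$. Put $f_*=b_*a_*^{-1}$ and $f^*=(a^*)^{-1}b^*$. This extends the previous definition. The result does not change if the graph is replaced by a set which maps canonically and bijectively onto it.

Suppose that $f,g$ are composable maps such that all triples $(x,f(x),gf(x))$ are compatible. These triples form a subset of the join of the three frames. It has a canonical bijection $a$ onto the domain of $f$ and a canonical map $w$ to the graph of $g$. If $a',b'$ are the two projections of this graph, then
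\[
g_*f_*=b'_*(a'_*)^{-1}(a'w)_*a_*^{-1}=(b'w)_*a_*^{-1}=(gf)_*.
\]
In the same way $f^*g^*=(gf)^*$. In particular, this rule applies whenever the three frames are independent.

For arbitrary $f:S\to S'$, choose a bijection $j$ of $S$ onto a subset of a frame $\Gamma$ independent of $\Theta\vee\Lambda$. Both $j$ and $fj^{-1}$ are direct, and we put
\[
f_*=(fj^{-1})_*j_*,\qquad f^*=j^*(fj^{-1})^*.
\]
By the rule above this agrees with the earlier definition for direct $f$. If $(j',\Gamma')$ is another choice with $\Gamma'$ independent of $\Theta\vee\Lambda\vee\Gamma$, the rule gives $j'_*=(j'j^{-1})_*j_*$ and $(fj^{-1})_*=(fj'^{-1})_*(j'j^{-1})_*$. So the two choices agree. Any two choices can be compared in this way with a third one. For a composite $gf$, choose $j$ for $f$ and then $k$ for $g$, each on a frame independent of the join of all frames used before. Two applications of the rule give
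\[
g_*f_*=(gk^{-1})_*k_*(fj^{-1})_*j_*=(gfj^{-1})_*j_*=(gf)_*.
\]
The arguments for $f^*$ are the same. Every map is now a composite of canonical maps and inverses of canonical bijections, and for a bijection all factors are bijective. Hence continuity and the remaining parts of items 1 and 2 hold for all maps. Item 4 holds by construction.

In item 3 we may, by item 1, replace the sets by bijective copies. Take large independent frames $\Lambda,\Gamma_1,\Gamma_2$ and place $U\subseteq\Lambda$, $X\subseteq\Lambda\vee\Gamma_1$ and $Y\subseteq\Lambda\vee\Gamma_2$ so that $f$ and $g$ are canonical. Then $P\subseteq\Lambda\vee\Gamma_1\vee\Gamma_2$ and $e_P=e_X\cdot e_Y$. For $\psi\in\Psi(Y)$, axiom V3 gives
\[
a_*b^*\psi=\pi_{\Lambda\vee\Gamma_1}(e_X\cdot\psi)=e_X\cdot\pi_\Lambda(\psi)=f^*g_*\psi. \qedhere
\]
\end{proof}

We collect some immediate consequences, and often omit the dot for combination. Let $o:X\to\E$ be the constant map. Put $Z(\phi)=o_*\phi$, and $a\phi=o^*a\cdot\phi$ for $a\geq0$. Multiplication by $a$ commutes with all $f^*$ and $f_*$. For an inclusion $i:S\to X$ put $e_S=i_*\one_S$. Then $\phi\,e_S=i_*i^*\phi$, so $pl_\phi(S)=Z(i^*\phi)$. Thus $\ell_\phi(x)$ is the restriction of $\phi$ to the point $x$. Theorem \ref{th:maps} yields
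\begin{gather}
\ip{f_*\phi}{\psi}=\ip{\phi}{f^*\psi},\qquad Z(f_*\phi)=Z(\phi),\qquad f^*e_S=e_{f^{-1}(S)}, \label{eq:adj}\\
\ell_{\phi\psi}=\ell_\phi\ell_\psi,\qquad \ell_{f^*\psi}=\ell_\psi\circ f,\qquad \ell_{f_*\phi}(y)=pl_\phi(f^{-1}(y)). \label{eq:lik}
\end{gather}
For $\phi\in\Psi(X)$ and $\psi\in\Psi(Y)$ let $\phi\otimes\psi=\pr_1^*\phi\cdot\pr_2^*\psi\in\Psi(X\times Y)$. By items 2 and 3,
\[
Z(\phi\otimes\psi)=Z(\phi)Z(\psi).
\]
Properties N2 to N4 are inherited by every $\Psi(X)$, and $\Psi(\emptyset)$ has one element by N1. Finally, the combination of valuations on frames $\Theta_1,\Theta_2$ is $t_{\Theta_1}^*\phi\cdot t_{\Theta_2}^*\psi$. So a map which respects the products in the $\Psi(X)$ and all $f^*,f_*$ respects combination and projection on the f.c.f.


\section{Likelihood Functions} \label{sec:lik}

We begin with two consequences of compactness.

\begin{lemma} \label{le:comp}
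Let $X$ be a nonempty finite set.
\begin{enumerate}
\item There is a constant $C_X$ such that $Z(\phi)\leq C_X\max\ell_\phi$ for all $\phi\in\Psi(X)$. Hence $\ell:\Psi(X)\to[0,\infty)^X$ is proper.
\item If $\ell_\phi$ vanishes outside $S\subseteq X$, then $\phi=\phi\,e_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) By N2, the continuous function $\max\ell_\phi$ is positive on the compact set $\{Z=1\}$. So it is bounded away from zero there, and the inequality follows by homogeneity.

2.) Let $f:X^n\to\{0,1\}$ be the indicator function of $S^n$. The likelihood function of $\phi^{\otimes n}$ vanishes outside $S^n$. By N2 and (\ref{eq:lik}), that of $f_*\phi^{\otimes n}$ has the values $0$ and $pl_\phi(S)^n$. Item 1 gives $Z(\phi)^n\leq C_{\{0,1\}}\,pl_\phi(S)^n$ for all $n$, hence $Z(\phi)=pl_\phi(S)$. The same argument applies to $\phi\psi$ for every $\psi$. So $\ip{\phi}{\psi}=\ip{\phi\,e_S}{\psi}$, and N3 applies.
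\end{proof}

In particular, $e_\emptyset$ is the only valuation with likelihood zero, and $e_{\{x\}}$ is the only one whose likelihood function is the indicator function of $x$.

We shall use three times the following elementary fact. If $k$ is a nondecreasing function on the positive integers with $k(1)=1$ and $k(nm)=k(n)k(m)$, then $k(n)=n^\alpha$ for some $\alpha\geq0$. It follows by placing $n^j$ between consecutive powers of $2$ and letting $j\to\infty$. The next proof adapts the tensor power argument by which \cite{an11} characterize the $\ell_p$-norms.

\begin{theorem} \label{th:alt}
One of the following holds.
\begin{enumerate}
\item $\phi\mapsto\ell_\phi$ embeds $\Psi$ into the max/product algebra.
\item After a change of scale, there is for every $X$ and every $p\in[0,\infty)^X$ a valuation $\mu_p$ with likelihood function $p$, such that $\ip{\mu_p}{\mu_q}=\sum_xp(x)q(x)$ for all $p,q$.
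\end{enumerate}
\end{theorem}

\begin{proof}
Let $k(n)$ be the largest weight of a valuation on an $n$-element set with $\ell_\phi\leq1$. It exists by Lemma \ref{le:comp}. Transport along an inclusion shows that $k$ is nondecreasing. Tensor products give $k(nm)\geq k(n)k(m)$. Projecting a product set onto one factor gives $k(nm)\leq k(n)k(m)$ by (\ref{eq:lik}). So $k(n)=n^\alpha$.

If $\alpha=0$, then $pl_\phi(S)=\max_S\ell_\phi$ for all $\phi$ and all nonempty $S$. By (\ref{eq:lik}), $\ell$ is a homomorphism into the max/product algebra. It is injective by N3, since $\ip{\phi}{\psi}=\max\ell_\phi\ell_\psi$.

If $\alpha>0$, choose the scale in which $\alpha=1$. Then $pl_\phi(S)\leq|S|\max_S\ell_\phi$. Divide $X^n$ into classes according to how often each element of $X$ occurs. There are at most $(n+1)^{|X|}$ classes. The likelihood function of $\phi^{\otimes n}$ is constant on each class, so each class has plausibility at most $(\sum_x\ell_\phi(x))^n$. Transport to the set of classes gives
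\[
Z(\phi)^n\leq(n+1)^{|X|}\Big(\sum_x\ell_\phi(x)\Big)^n.
\]
Hence $Z(\phi)\leq\sum_x\ell_\phi(x)$ for every $\phi$. Call $\phi$ \textit{tight} if equality holds. The inequality, applied to a transport to two points and to restrictions, gives
\[
Z(\phi)\leq pl_\phi(S)+pl_\phi(X\setminus S),\qquad pl_\phi(S)\leq\sum_{x\in S}\ell_\phi(x).
\]
So a tight valuation has an additive plausibility function. It follows that tightness is preserved by all $f_*$. It is also preserved by scalar multiples, limits and tensor products.

A valuation attaining $k(n)=n$ is tight and has likelihood $1$ everywhere. Its transports and their multiples are tight valuations with arbitrary rational likelihood functions. By Lemma \ref{le:comp} there is a tight $\mu_p$ for every $p$. Finally, $\ip{\mu_p}{\mu_q}$ is the plausibility of the diagonal for the tight valuation $\mu_p\otimes\mu_q$.
\end{proof}

In Sections \ref{sec:lot} and \ref{sec:pow} we assume the second alternative. In particular, every nonnegative function is a likelihood function.


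\section{Lotteries and Probabilistic Argumentation} \label{sec:lot}

\subsection{Lotteries}

Among set potentials, those concentrated on singletons have a special property, which is the basis of conditioning in \cite{k18}. Their combination with another set potential on the same frame depends only on the likelihood function of the latter. We show that valuations with this property exist in general. For nonempty $X$ let
\[
M(X)=\{\phi\in\Psi(X):\ell_\phi(x)=1\text{ for all }x\}.
\]
By (\ref{eq:lik}) and Lemma \ref{le:comp}, this is a compact commutative monoid.

We use two standard results \cite[Theorems 9.8 and 22.17]{hr63}. Every compactly generated locally compact abelian group is topologically isomorphic to $\R^a\times\mathbb{Z}^b\times F$ with $F$ compact. And the continuous characters of a compact abelian group separate its points.

\begin{theorem} \label{th:zero}
There is an element $c_X\in M(X)$ such that $c_X\phi=c_X$ for all $\phi\in M(X)$.
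\end{theorem}

\begin{proof}
1.) Write $M=M(X)$. We first recall the construction of the minimal ideal \cite{num52}. The compact ideals $\phi M$ have the finite intersection property, so their intersection $K$ is a nonempty compact ideal. For $g\in K$ we have $K\subseteq g^2M\subseteq gK\subseteq K$. Hence $K$ is a group. If $c$ is its identity, then $K=cM$. We must show that $K=\{c\}$.

2.) Let $H$ be the set of all $\phi\in\Psi(X)$ with $c\phi=\phi$ and $\ell_\phi>0$ everywhere. For $\phi\in H$ choose $\psi$ with $\ell_\psi=1/\ell_\phi$. Then $\phi\cdot c\psi\in K$, so $\phi$ is invertible in $H$. Thus $H$ is a group, and $\ell:H\to(0,\infty)^X$ is a proper surjective homomorphism with kernel $K$. It follows that $H$ is locally compact and compactly generated. Inversion has a closed graph and maps a neighbourhood of each point into a compact set, so it is continuous.

Write $H=\R^a\times\mathbb{Z}^b\times F$. The map $\ell$ is trivial on the compact group $F$. It is injective on $\R^a\times\mathbb{Z}^b$, since its kernel is compact. So it restricts to a proper continuous bijection of $\R^a\times\mathbb{Z}^b$ onto $(0,\infty)^X$. The inverse is a continuous homomorphism
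\[
(0,\infty)^X\to H,\quad p\mapsto w_p,\qquad\text{with }\ell_{w_p}=p\text{ and }w_1=c.
\]

3.) Apply this to the set $\{0,1\}$ and put $s_t=w_{(1-t,t)}$ for $0<t<1$. By Lemma \ref{le:comp} and the remark after it, this path extends continuously to $[0,1]$, with $s_0=e_{\{0\}}$ and $s_1=e_{\{1\}}$.

4.) We use this path to contract $K$. Fix $x_0\in X$ and define $\sigma:\{0,1\}\times X\to X$ by $\sigma(0,x)=x_0$ and $\sigma(1,x)=x$. For $g\in K$ let
\[
g_t=(\pr_2)_*(\pr_1^*s_t\cdot\sigma^*g)\in\Psi(X).
\]
This is continuous in $(t,g)$. We have $g_1=g$ and $g_0=\ell_g(x_0)\one_X=\one_X$. By (\ref{eq:lik}) and monotonicity, $\ell_{g_t}(x)\geq\max(1-t,t)>0$ for all $x$. So we may define
\[
J(t,g)=w_{1/\ell_{g_t}}\cdot g_t\in cM=K.
\]
The map $J$ is continuous, $J(0,g)=c$ and $J(1,g)=g$. In particular, $K$ is connected.

5.) Let $\xi$ be a continuous character of $K$. Lifting the homotopy $\xi\circ J$ from the circle to $\R$, we obtain a continuous $u:K\to\R$ with $\xi=\exp(iu)$. The function $u(gg')-u(g)-u(g')$ is continuous with values in $2\pi\mathbb{Z}$, hence constant. After adding this constant, $u$ is a homomorphism into $\R$ with compact image. So $u=0$ and $\xi=1$. Since characters separate points, $K=\{c\}$.
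\end{proof}

We call the elements of $c_X\Psi(X)$ \textit{lotteries}.

\begin{lemma} \label{le:lot}
For every $p\in[0,\infty)^X$ there is exactly one lottery $[p]$ with likelihood function $p$. It depends continuously on $p$, and
\begin{equation} \label{eq:lot}
[p]\cdot\phi=[p\,\ell_\phi]\qquad\text{for all }\phi\in\Psi(X).
\end{equation}
For every map $f:X\to Y$, the valuation $f_*[p]$ is a lottery.
\end{lemma}

\begin{proof}
Existence follows by multiplying any valuation with likelihood $p$ by $c_X$. If $p$ is positive, uniqueness holds because the kernel $K$ of $\ell$ on $H$ is trivial. If $p=0$, it holds by Lemma \ref{le:comp}. Otherwise let $S$ be the support of $p$, and let $\rho:X\to X$ have image $S$ and fix $S$ pointwise. For lotteries $\phi,\psi$ with likelihood $p$, the positive case gives $c_X\rho^*\phi=c_X\rho^*\psi$. Multiply by $e_S$. Since $e_S\,\rho^*\phi=e_S\,\phi=\phi$ by Lemma \ref{le:comp}, and likewise for $\psi$, we obtain $\phi=\psi$.

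The lotteries form a closed set on which $\ell$ is a proper continuous bijection, so $[p]$ is continuous in $p$. Uniqueness gives (\ref{eq:lot}). Finally, $f^*c_Y\in M(X)$, so $f_*[p]=f_*([p]\cdot f^*c_Y)=f_*[p]\cdot c_Y$.
\end{proof}

\subsection{Addition of Valuations}

For $a,b\geq0$ let $a\oplus b$ be the weight of the lottery $[(a,b)]$ on two points. The next lemma is a variant of a classical argument of \cite{boh40}.

\begin{lemma} \label{le:boh}
Either $a\oplus b=\max(a,b)$ for all $a,b$, or there is a scale in which $a\oplus b=a+b$. In both cases $Z([p])=\bigoplus_xp(x)$.
\end{lemma}

\begin{proof}
By Lemma \ref{le:lot}, transport along an injection extends the likelihood function of a lottery by zeros and gives a lottery. So $Z([p])$ depends only on the nonzero values of $p$, counted with multiplicity. Merging two points replaces their values $a,b$ by $a\oplus b$ and preserves the weight. Hence $\oplus$ is associative and commutative, and $Z([p])=\bigoplus_xp(x)$. The operation is continuous and homogeneous, $a\oplus0=a$, and $a\oplus b\geq\max(a,b)$ by N2.

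The sum $1\oplus\cdots\oplus1$ of $n$ terms is therefore nondecreasing and multiplicative in $n$, so it equals $n^\gamma$. If $\gamma>0$, choose the scale with $\gamma=1$. Then $n\oplus m=n+m$ for integers, and homogeneity and continuity give $a\oplus b=a+b$. If $\gamma=0$, then $1\oplus1=1$. By continuity every $y\geq1$ has the form $1\oplus b$, so $1\oplus y=1\oplus1\oplus b=y$. By homogeneity $\oplus$ is the maximum.
\end{proof}

We say accordingly that $\Psi$ is of \textit{maximum type} or of \textit{sum type}. In the second case we use from now on the scale of Lemma \ref{le:boh}. It may differ from the scale of Theorem \ref{th:alt}.

\begin{theorem} \label{th:add}
For $\phi_1,\phi_2\in\Psi(X)$ there is a unique $\phi_1\oplus\phi_2\in\Psi(X)$ such that
\begin{equation} \label{eq:add}
\ip{\phi_1\oplus\phi_2}{\psi}=\ip{\phi_1}{\psi}\oplus\ip{\phi_2}{\psi}\qquad\text{for all }\psi\in\Psi(X).
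\end{equation}
This addition is continuous, associative and commutative, with neutral element $e_\emptyset$. Combination distributes over it, and all maps $f^*$ and $f_*$ preserve it.
\end{theorem}

\begin{proof}
Uniqueness is N3. If one of the $\phi_j$ has weight zero, it equals $e_\emptyset$, and we take the other one. Otherwise define $p$ on $\{1,2\}$ by $p(1)=1/Z(\phi_2)$ and $p(2)=1/Z(\phi_1)$. Let $\sigma(j,x_1,x_2)=x_j$ on $\{1,2\}\times X\times X$, and put
\[
\phi_1\oplus\phi_2=\sigma_*([p]\otimes\phi_1\otimes\phi_2).
\]
Given $\psi$, let $\eta$ be the transport of $(\one_{\{1,2\}}\otimes\phi_1\otimes\phi_2)\cdot\sigma^*\psi$ to the first coordinate. By (\ref{eq:lik}),
\[
\ell_\eta(1)=\ip{\phi_1}{\psi}Z(\phi_2),\qquad\ell_\eta(2)=Z(\phi_1)\ip{\phi_2}{\psi}.
\]
By (\ref{eq:adj}) and (\ref{eq:lot}), $\ip{\phi_1\oplus\phi_2}{\psi}=\ip{[p]}{\eta}=Z([p\,\ell_\eta])$. This is (\ref{eq:add}).

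The algebraic laws follow by pairing both sides with an arbitrary valuation and using (\ref{eq:adj}), (\ref{eq:add}) and N3. By (\ref{eq:add}), addition has a closed graph and its weight is locally bounded. So it is continuous by N4.
\end{proof}

The type and the scale are determined by (\ref{eq:add}). Indeed, for any addition satisfying (\ref{eq:add}) with the maximum, or with the sum in some scale, the valuation $\bigoplus_xe_{\{x\}}$ absorbs $M(X)$. So it equals $c_X$, and its weight identifies the operation on numbers.

An algebra of sum type is thus closed under probabilistic argumentation. Suppose that the assumptions $\omega$ of a PAS have probabilities $p(\omega)$ and imply valuations $\phi_\omega\in\Psi_\Theta$. Then the mean $\bigoplus_\omega p(\omega)\phi_\omega$ is again a valuation. Taking means commutes with projection and with the non-normalized combination of independent PAS.

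\begin{lemma} \label{le:max}
Under the second alternative of Theorem \ref{th:alt}, an algebra of maximum type has $\npar(\Theta)=\infty$ whenever $|\Theta|\geq2$.
\end{lemma}

\begin{proof}
The maximum is not affected by a change of scale, so we use the scale of Theorem \ref{th:alt}. Take distinct vectors $p_1,\ldots,p_n\in[0,\infty)^\Theta$ of Euclidean length one, and put $\phi_a=\bigoplus_ja_j\mu_{p_j}$ for $a\in(0,\infty)^n$. For $a$ close to $(1,\ldots,1)$ we have
\[
\ip{\phi_a}{\mu_{p_k}}=\max_j\,a_j\sum_\theta p_j(\theta)p_k(\theta)=a_k.
\]
So $a\mapsto\phi_a$ is a continuous injection on a nonempty open subset of $\R^n$, and $n$ is arbitrary.
\end{proof}

\subsection{Stable Algebras and Set Potentials}

Let $\Psi$ be of sum type. The weight of $\one_X$ depends only on $|X|$, and is nondecreasing and multiplicative. Hence
\[
Z(\one_X)=|X|^r\qquad(X\neq\emptyset)
\]
for a real number $r\geq0$, which we call the \textit{order} of $\Psi$.

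\begin{theorem} \label{th:ds}
If $\Psi$ is of sum type and of order $0$, then it is stable, and $m\mapsto\bigoplus_Sm(S)e_S$ embeds the algebra of set potentials into $\Psi$.
\end{theorem}

\begin{proof}
Let $f:X\to Y$ be a surjection of nonempty sets. Embed $Y$ into $X$ by a section of $f$, and $X$ into $Y\times X$ by $x\mapsto(f(x),x)$. Monotonicity gives
\[
Z(\psi)\leq Z(f^*\psi)\leq Z(\psi\otimes\one_X)=Z(\psi).
\]
So $\ip{f_*\one_X}{\psi}=\ip{\one_Y}{\psi}$ for all $\psi$, and $f_*\one_X=\one_Y$. Thus $\Psi$ is stable, and $f_*e_S=e_{f(S)}$ for every map $f$. With V4 and Theorem \ref{th:add}, this shows that the stated map is a continuous homomorphism. The image of $m$ has the plausibility function $B\mapsto\sum_{S\cap B\neq\emptyset}m(S)$, which determines $m$ by M\"obius inversion.
\end{proof}


\section{Potentials on Power Frames} \label{sec:pow}

By Theorem \ref{th:alt}, Lemma \ref{le:max} and Theorem \ref{th:ds}, one case of Theorem \ref{th:main} remains. In this section $\Psi$ is of sum type and of order $r>0$, and there is a continuous injection of $\Psi(\{0,1\})$ into some $\R^D$. We write $+$ for $\oplus$.

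\subsection{The Order Is an Integer}

For $p\in[0,\infty)^X$ and $f:X\to Y$, let $f_*p$ be the function on $Y$ obtained by summing $p$ over the fibres of $f$. The unit elements generate a copy of the probability potentials, which in general differs from the lotteries.

\begin{lemma} \label{le:v}
There are continuous maps $p\mapsto v_p$ from $[0,\infty)^X$ to $\Psi(X)$ which send the indicator function of $S$ to $e_S$ and satisfy
\[
v_pv_q=v_{pq},\quad f^*v_q=v_{q\circ f},\quad f_*v_p=v_{f_*p},\quad v_{ap}=a^rv_p,\quad Z(v_p)=\Big(\sum_xp(x)\Big)^r.
\]
For each $\phi$, the number $\ip{\phi}{v_p}$ is nondecreasing in $p$.
\end{lemma}

\begin{proof}
For integer $p$, choose $g:U\to X$ with fibres of sizes $p(x)$ and put $v_p=g_*\one_U$. By Theorem \ref{th:maps} this does not depend on the choice, and the rules for $f_*$, $f^*$ and $Z$ hold. Further, $v_pv_q=g_*g^*v_q=g_*v_{q\circ g}=v_{pq}$. A constant factor gives $v_{np}=n^rv_p$. The number $\ip{\phi}{v_p}=Z(g^*\phi)$ does not decrease when $U$ is enlarged. All this extends to rational $p$ by $v_{p/n}=n^{-r}v_p$. Note that $v_p$ has likelihood function $p^r$.

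Let rational vectors $q$ tend to a real vector $p$ with support $S$, and let $q_S$ be $q$ with its values outside $S$ set to zero. The $v_q$ remain in a compact set. Let $\delta>0$ be rational. For $q,q'$ close to $p$ we have $q_S\leq(1+\delta)q'_S$, so $\ip{\phi}{v_{q_S}}\leq(1+\delta)^r\ip{\phi}{v_{q'_S}}$. Hence $\ip{\phi}{v_{q_S}}$ has a limit as $q\to p$. Any limit point $v$ of the $v_q$ has likelihood $p^r$, so $v=v\,e_S$ by Lemma \ref{le:comp}. Since $v_qe_S=v_{q_S}$, the number $\ip{\phi}{v}$ equals the limit just found. By N3 there is only one limit point. This defines a continuous extension, and all rules pass to it.
\end{proof}

For $\phi\in\Psi(\{0,1\})$ let $F_\phi(t)=\ip{\phi}{v_{(1,t)}}$, $t\geq0$. For $\phi\in\Psi(X)$ and $p,q\in[0,\infty)^X$, define $k$ on $X\times\{0,1\}$ by $k(x,0)=p(x)$ and $k(x,1)=q(x)$, and put
\begin{equation} \label{eq:pq}
\phi^{p,q}=(\pr_2)_*(\pr_1^*\phi\cdot v_k)\in\Psi(\{0,1\}).
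\end{equation}
By (\ref{eq:adj}) and Lemma \ref{le:v},
\begin{equation} \label{eq:line}
F_{\phi^{p,q}}(t)=\ip{\phi}{v_{p+tq}}.
\end{equation}

\begin{lemma} \label{le:poly}
The order $r$ is an integer, and every $F_\phi$ is a polynomial of degree at most $r$.
\end{lemma}

\begin{proof}
Let $W$ be the real span of the continuous functions $F_\phi$. If $F_{\phi_1},\ldots,F_{\phi_n}$ are linearly independent, then $a\mapsto\sum_ja_j\phi_j$ is a continuous injection of $(0,\infty)^n$ into $\Psi(\{0,1\})$ by Theorem \ref{th:add}. Hence $\dim W\leq D$.

By (\ref{eq:line}) with $p=(1,b)$ and $q=(0,a)$, the space $W$ is invariant under $F(t)\mapsto F(at+b)$ for $a,b\geq0$. The translations form a one-parameter semigroup of linear maps of $W$. It is continuous, since point evaluations span the dual of $W$. So translation by $b$ is $\exp(bB)$ for a linear map $B$. The map $(UF)(t)=F(2t)$ is injective on $W$, hence invertible, and $\exp(bB)\,U=U\exp(2bB)$. Thus $B$ is similar to $2B$, and so it is nilpotent. Therefore $F(t)=(\exp(tB)F)(0)$ is a polynomial for every $F\in W$.

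For $\phi=e_{\{1\}}$ we have $F_\phi(t)=t^r$, so $r$ is an integer. For any $\phi$ and $t\geq1$, Lemma \ref{le:v} gives $0\leq F_\phi(t)\leq t^rF_\phi(1)$. This bounds the degree.
\end{proof}

\subsection{Construction of the Potentials}

Identify $\phi\in\Psi(X)$ with the function $\ip{\phi}{\cdot}$ on $\Psi(X)$, and let $V(X)$ be the real span of these functions. By N3 and Theorem \ref{th:add}, $\Psi(X)$ is a convex cone in $V(X)$. By (\ref{eq:adj}) and $\ip{\phi\psi}{\eta}=\ip{\phi}{\psi\eta}$, linear relations among valuations are preserved by combination, by $f^*$ and by $f_*$. So these operations extend linearly, with the rules of Theorem \ref{th:maps}. Each $V(X)$ is a commutative real algebra on which $\ip{\cdot}{\cdot}$ is a nondegenerate bilinear form.

By (\ref{eq:line}) and Lemma \ref{le:poly}, $\ip{\phi}{v_p}$ is a polynomial of degree at most $r$ in each coordinate of $p$ separately. Lagrange interpolation on $\{0,\ldots,r\}^X$ uses the same weights for all $\phi$. So $v_p$ itself is a polynomial in $p$ with coefficients in $V(X)$. It is homogeneous of degree $r$:
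\[
v_p=\sum_{|m|=r}p^m\varepsilon_m,
\]
where $m$ runs over multi-indices on $X$. Comparing coefficients in $v_pv_q=v_{pq}$ shows that the $\varepsilon_m$ are idempotent and $\varepsilon_mv_p=p^m\varepsilon_m$.

Following Schur's treatment of polynomial representations \cite{gr80}, we pass to the multilinear part. Let $I=\{1,\ldots,r\}$, let $\varepsilon\in V(I)$ be the coefficient of $q(1)\cdots q(r)$ in $v_q$, and let
\[
A=\varepsilon V(I).
\]
This is a commutative algebra with unit $\varepsilon$. It is not zero, since $Z(\varepsilon)=r!$. Every permutation $\sigma$ of $I$ satisfies $\sigma^*\varepsilon=\varepsilon$, so $\sigma^*$ is an automorphism of $A$. For $\phi\in V(X)$ and $x:I\to X$ put
\[
\widehat\phi(x)=\varepsilon\cdot x^*\phi\in A.
\]

\begin{lemma} \label{le:hat}
For each $x$, the map $\phi\mapsto\widehat\phi(x)$ is a unital algebra homomorphism. For $f:X\to Y$,
\[
\widehat{f^*\psi}(x)=\widehat\psi(f\circ x),\qquad
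\widehat{f_*\phi}(y)=\sum_{x:\,f\circ x=y}\widehat\phi(x),\qquad
\widehat{v_p}(x)=\prod_{j}p(x(j))\,\varepsilon.
\]
\end{lemma}

\begin{proof}
Only the formula for $f_*$ needs an argument. First consider any map $g:P\to I$. The coefficient of $q(1)\cdots q(r)$ in $g^*v_q=v_{q\circ g}$ is the sum of those $\varepsilon_m$ for which $m$ has total $1$ on every fibre of $g$. These $m$ are the indicator functions of the images of the sections $s:I\to P$ of $g$. The same coefficient in $s_*v_q=v_{s_*q}$ shows that the corresponding $\varepsilon_m$ is $s_*\varepsilon$. Hence
\begin{equation} \label{eq:sec}
g^*\varepsilon=\sum_{s:\,g\circ s=\mathrm{id}}s_*\varepsilon.
\end{equation}
Now let $P=\{(j,u)\in I\times X:y(j)=f(u)\}$, with projections $g$ to $I$ and $h$ to $X$. By Theorem \ref{th:maps} and (\ref{eq:sec}),
\[
\varepsilon\cdot y^*f_*\phi=\varepsilon\cdot g_*h^*\phi=g_*(g^*\varepsilon\cdot h^*\phi)
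=\sum_sg_*s_*(\varepsilon\cdot s^*h^*\phi)=\sum_s\varepsilon\cdot(h\circ s)^*\phi.
\]
The map $s\mapsto h\circ s$ is a bijection from the sections of $g$ to the maps $x$ with $f\circ x=y$.
\end{proof}

So valuations are already potentials on $X^r$ with values in $A$. It remains to replace $A$ by the complex numbers.

\begin{lemma} \label{le:kappa}
There is a unital homomorphism of real algebras $\kappa:A\to\C$.
\end{lemma}

\begin{proof}
Let $a\in A\subseteq V(I)$ and $x:I\to I$. If $x$ is not bijective, then $x^*\varepsilon=0$ by (\ref{eq:sec}). Since $a=\varepsilon a$, we have
\begin{equation} \label{eq:perm}
\widehat a(x)=x^*a\ \text{ if $x$ is a permutation},\qquad\widehat a(x)=0\ \text{ otherwise}.
\end{equation}
Lemma \ref{le:hat} for the map $I\to\E$ gives $Z(a)\varepsilon=\sum_\sigma\sigma^*a$. So the elements of $A$ fixed by all $\sigma^*$ are the real multiples of $\varepsilon$. Consequently $\prod_\sigma(t-\sigma^*a)$ is a monic polynomial in $t$ with real coefficients, and $a$ is a root of it. The quotient of $A$ by a maximal ideal is therefore a field algebraic over $\R$, and it embeds into $\C$.
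\end{proof}

Fix $\kappa$, and define $T_\phi(x)=\kappa(\widehat\phi(x))$ for $\phi\in V(X)$ and $x\in X^r$.

\begin{theorem} \label{th:rep}
The map $\phi\mapsto T_\phi$ embeds $\Psi$ into $\Phi^{(r)}$. The image of $\Psi(X)$ is a closed convex cone containing the potentials $\prod_jp(x(j))$, and
\begin{equation} \label{eq:hold}
|T_\phi(x)|^r\leq\prod_{j}\ell_\phi(x(j))\qquad\text{for all }\phi\in\Psi(X).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{le:hat}, the map is linear and preserves combination, projection, events and weights, and $T_{v_p}(x)=\prod_jp(x(j))$. In particular,
\begin{equation} \label{eq:form}
\ip{\phi}{\psi}=\sum_{x\in X^r}T_\phi(x)T_\psi(x).
\end{equation}
Since the form is nondegenerate, the map is injective on $V(X)$. So $V(X)$ has finite dimension, and every real linear functional on it has the form $\ip{\cdot}{\psi}$ with $\psi\in V(X)$. Such functionals are continuous on $\Psi(X)$. Hence $\phi\mapsto T_\phi$ is continuous. It is thus an embedding, and its image is closed.

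If $\ell_\phi$ is positive, let $\psi=\phi\,v_p$ with $p=\ell_\phi^{-1/r}$. All powers of $\psi$ lie in the compact set $M(X)$. So the powers of $T_\psi(x)$ are bounded, and $|T_\psi(x)|\leq1$. This is (\ref{eq:hold}). For general $\phi$, apply it to $\phi+\delta\one_X$ and let $\delta\to0$.
\end{proof}

\subsection{The Permutation Group}

Let $G$ be the group of all permutations $\sigma$ of $I$ with $\kappa\circ\sigma^*=\kappa$ on $A$. It acts on $X^r$ by $x\mapsto x\circ\sigma$. We use Dedekind's lemma: distinct unital homomorphisms from a monoid into $(\C,\cdot)$ are linearly independent.

\begin{theorem} \label{th:group}
The complex span of $\{T_\phi:\phi\in\Psi(X)\}$ is the space of $G$-invariant functions on $X^r$. The dimension of $V(X)$ is the number of orbits of $G$ on $X^r$. The group $G$ is transitive on $I$.
\end{theorem}

\begin{proof}
1.) Write $x\equiv y$ if $T_\phi(x)=T_\phi(y)$ for all $\phi\in V(X)$. The form (\ref{eq:form}) remains nondegenerate after complexification. So $V(X)\otimes\C$ is mapped injectively onto a unital subalgebra of $\C^{X^r}$. Such a subalgebra consists of all functions which are constant on the classes of $\equiv$. We show that these classes are the orbits of $G$.

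For $\sigma\in G$ we have $T_\phi(x\circ\sigma)=\kappa(\sigma^*\widehat\phi(x))=T_\phi(x)$. Conversely, let $x\equiv y$. Evaluate $T_{x_*a}$ at $x$ and at $y$, for $a\in A$. By Lemma \ref{le:hat} and (\ref{eq:perm}),
\[
\sum_{\sigma:\,x\circ\sigma=x}\kappa(\sigma^*a)=\sum_{\sigma:\,x\circ\sigma=y}\kappa(\sigma^*a)\qquad\text{for all }a\in A,
\]
where $\sigma$ runs over permutations. The homomorphism $\kappa$ occurs on the left. By Dedekind's lemma it occurs on the right, so $y=x\circ\sigma$ for some $\sigma\in G$.

2.) Let $X=\{0,1\}$, and let $x_j\in X^r$ have the value $1$ at $j$ and $0$ elsewhere. Take $\phi\in\Psi(X)$ with $\ell_\phi(0)=1$ and put $z_j=T_\phi(x_j)$. By (\ref{eq:form}),
\[
F_\phi(t)=1+t\sum_kz_k+O(t^2).
\]
Since $F_\phi$ is real and nondecreasing, $\sum_kz_k$ is real and nonnegative. Consider the valuation (\ref{eq:pq}) with $p=(1,0)$ and $q=(1,t)$. Its likelihood function is $(1,F_\phi(t))$, and its potential has the value $1+tz_j$ at $x_j$. So (\ref{eq:hold}) gives $|1+tz_j|^r\leq F_\phi(t)$ for $t\geq0$. The terms of first order give $r\operatorname{Re}z_j\leq\sum_kz_k$ for every $j$. Summing over $j$ shows that equality holds throughout. Thus all $\operatorname{Re}z_j$ are equal and nonnegative.

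The same applies to the powers of $\phi$. Hence $\operatorname{Re}(z_j^n)\geq0$ for all $n$, which forces $z_j\in[0,\infty)$. We conclude that
\begin{equation} \label{eq:pos}
T_\phi(x_1)=\cdots=T_\phi(x_r)\geq0.
\end{equation}
By homogeneity and the approximation $\phi+\delta\one_X$, this holds for all $\phi\in\Psi(X)$. So $x_1,\ldots,x_r$ lie in one orbit, which means that $G$ is transitive.
\end{proof}

The space $\Psi_\Theta$ is homeomorphic to a convex cone which spans $V(\Theta)$. Hence $\npar(\Theta)=\dim V(\Theta)$, and Burnside's formula for the number of orbits gives (\ref{eq:cycle}). This completes the proof of Theorem \ref{th:main}.


\section{Algebras with Few Parameters} \label{sec:few}

We return to the three algebras of \cite{k18}. As before, $\Psi$ is a numerical valuation algebra on a rich f.c.f, and statements hold up to a change of scale.

\begin{corollary}
Let $\Theta$ be any one frame with $n\geq2$ elements.
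\begin{enumerate}
\item If $\npar(\Theta)<n(n+1)/2$, then $\Psi$ is the algebra of probability potentials or a subalgebra of the max/product algebra.
\item If $\Psi$ is stable and $\npar(\Theta)<2^n-1$, then $\Psi$ is a subalgebra of the max/product algebra.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 2 is immediate from Theorem \ref{th:main}. For item 1, we have $n(n+1)/2\leq2^n-1$, which excludes the third case. In the second case there are at least $\binom{n+r-1}{r}$ orbits, so $r=1$. Then $T_\phi=\ell_\phi$ is nonnegative, and all nonnegative potentials occur.
\end{proof}

Information algebras in the sense of \cite{k18} are stable: for $\Lambda\leq\Theta$ their axioms give $t_\Lambda(\one_\Theta)=t_\Lambda(t_\Theta(\one_\Lambda))=\one_\Lambda$. So item 2 explains the pattern described in the introduction. Apart from max/product, no numerical information algebra has fewer parameters than the belief functions.

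The first new algebras appear at $r=2$. A real symmetric matrix is \textit{doubly nonnegative} if it is positive semidefinite and has nonnegative entries. It is \textit{completely positive} if it is a sum of matrices $pp^{\mathsf T}$ with $p\geq0$.

\begin{corollary}
Suppose that $\Psi$ is not stable and that every valuation is determined by its label and its plausibility function. Then either $\Psi$ is the algebra of probability potentials, or it is a subalgebra of $\Phi^{(2)}$ in which each $\Psi_\Theta$ is a closed convex cone of doubly nonnegative matrices containing the completely positive ones.
\end{corollary}

\begin{proof}
The map $\phi\mapsto pl_\phi$ is a continuous injection, so the second case of Theorem \ref{th:main} holds. Also $r+1\leq\dim V(\{0,1\})\leq3$. The case $r=1$ was treated above. Let $r=2$. By (\ref{eq:pos}), applied to restrictions to two points, $T=T_\phi$ is a symmetric matrix with nonnegative entries. Inequality (\ref{eq:hold}) for $\phi^{p,q}$ reads $(p^{\mathsf T}Tq)^2\leq(p^{\mathsf T}Tp)(q^{\mathsf T}Tq)$. Hence $(p-q)^{\mathsf T}T(p-q)\geq0$ for all $p,q\geq0$, and $T$ is positive semidefinite. The remaining claims are in Theorem \ref{th:rep}.
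\end{proof}

Here $pl_\phi(S)=\sum_{\theta,\theta'\in S}T_\phi(\theta,\theta')$ is a quantum measure in the sense of \cite{sor94}. Classes of such measures closed under products are studied in \cite{dw20}, and the families of cones which occur here are nonnegative frabjous cones in the terminology of \cite{rob16}. In those works the quadratic form and the Kronecker product are the starting point. Here they are consequences of the axioms.

Two examples show the limits of Theorem \ref{th:main}.

\begin{example} \textit{Complex Values:}
The algebras of Example \ref{ex:mat} are convex cones on which combination is bilinear and the weight is linear. So they are of sum type in the given scale and have order $r$. Thus every integer $r\geq1$ occurs. For $r=3$, the orthogonal projections onto the lines through $(1,0)$, $(1,1)$ and $(1,i)$ give the value $(1+i)/4$ in (\ref{eq:trace}). By Dedekind's lemma, $Z$ can be written in only one way as a sum of unital multiplicative functions on $\Psi_\Theta$. So the potentials of Theorem \ref{th:rep} take this value too, and they cannot be chosen real.
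\end{example}

\begin{example} \textit{Real Orders:}
For real $r>0$, let $\Psi_\Theta$ consist of the functions
\[
h(p)=\int\Big(\sum_\theta p(\theta)q(\theta)\Big)^r\,d\nu(q),\qquad p\in[0,\infty)^\Theta,
\]
where $\nu$ is a finite measure on the probability simplex, with the topology of locally uniform convergence. Combine by multiplying independent random potentials $q$, and project by summing them. The results depend only on the functions $h$, as one sees by integrating over one potential at a time. Axioms V1 to V5, N1 and N2 are inherited from probability potentials. Axiom N3 holds because $h(p)$ is the weight of the combination with the potential $p$. Axiom N4 follows from weak compactness of bounded sets of measures. This algebra is of sum type and of order $r$. So it is the bound on the number of parameters which forces the order to be an integer.
\end{example}


\section{Conclusion}

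For numerical valuation algebras the laws of local computation leave little freedom. Outside the max/product algebra they force an addition of valuations. With finitely many parameters this addition is the ordinary one, so that the algebra is closed under probabilistic argumentation. The weight of the unit element then decides the rest. Order zero leads to algebras which contain the belief functions. Any other order is an integer $r$, and the algebra consists of potentials on the power frames $\Theta^r$. Inference in such an algebra is the usual sum/product computation on these frames.

Some questions are not settled here. For $r\geq3$ we do not know which transitive groups and which cones occur. In the third case of Theorem \ref{th:main} we have shown that the set potentials form a subalgebra, but we have not described all its extensions. Finally, axiom N1 excludes calculi whose weights are combined by the minimum or have several components. It would be interesting to know which parts of the theory hold for them.


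\begin{thebibliography}{Freedman et al., 2007}

\bibitem[Aubrun \& Nechita, 2011]{an11}
Aubrun, G., \& Nechita, I. 2011. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. \textit{Confluentes Mathematici}, \textbf{3}, 637--647. arXiv:1102.2618.

\bibitem[Bohnenblust, 1940]{boh40}
Bohnenblust, F. 1940. An axiomatic characterization of $L_p$-spaces. \textit{Duke Math. J.}, \textbf{6}, 627--640.

\bibitem[Cox, 1946]{cox46}
Cox, R.T. 1946. Probability, frequency and reasonable expectation. \textit{Amer. J. Phys.}, \textbf{14}, 1--13.

\bibitem[Dowker \& Wilkes, 2020]{dw20}
Dowker, F., \& Wilkes, H. 2020. An argument for strong positivity of the decoherence functional in the path integral approach to the foundations of quantum theory. arXiv:2011.06120.

\bibitem[Dubois \& Prade, 1986]{dp86}
Dubois, D., \& Prade, H. 1986. On the unicity of Dempster rule of combination. \textit{Int. J. Intelligent Systems}, \textbf{1}, 133--142.

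\bibitem[Freedman et al., 2007]{fls07}
Freedman, M., Lov\'asz, L., \& Schrijver, A. 2007. Reflection positivity, rank connectivity, and homomorphism of graphs. \textit{J. Amer. Math. Soc.}, \textbf{20}, 37--51.

\bibitem[Green, 1980]{gr80}
Green, J.A. 1980. \textit{Polynomial Representations of $GL_n$}. Lecture Notes in Mathematics 830. Springer.

\bibitem[Halpern, 1999]{hal99}
Halpern, J.Y. 1999. Cox's theorem revisited. \textit{J. Artificial Intelligence Research}, \textbf{11}, 429--435.

\bibitem[Henkin et al., 1971]{hmt71}
Henkin, L., Monk, J.D., \& Tarski, A. 1971. \textit{Cylindric Algebras, Part I}. North-Holland.

\bibitem[Hewitt \& Ross, 1963]{hr63}
Hewitt, E., \& Ross, K.A. 1963. \textit{Abstract Harmonic Analysis, Vol. I}. Springer.

\bibitem[Kohlas, 2003]{k03}
Kohlas, J. 2003. \textit{Information Algebras: Generic Structures for Inference}. Springer.

\bibitem[Kohlas, 2017]{k17}
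Kohlas, J. 2017. Algebras of information. An axiomatic foundation. arXiv:1701.02658.

\bibitem[Kohlas, 2018]{k18}
Kohlas, J. 2018. Probabilistic argumentation and information algebras of probability potentials on families of compatible frames. arXiv preprint, October 2018.

\bibitem[Kohlas \& Wilson, 2008]{kw08}
Kohlas, J., \& Wilson, N. 2008. Semiring induced valuation algebras: Exact and approximate local computation algorithms. \textit{Artificial Intelligence}, \textbf{172}, 1360--1399.

\bibitem[Numakura, 1952]{num52}
Numakura, K. 1952. On bicompact semigroups. \textit{Math. J. Okayama Univ.}, \textbf{1}, 99--108.

\bibitem[Roberson, 2016]{rob16}
Roberson, D.E. 2016. Conic formulations of graph homomorphisms. \textit{J. Algebraic Combin.}, \textbf{43}, 877--913. arXiv:1411.6723.

\bibitem[Shafer, 1976]{sh76}
Shafer, G. 1976. \textit{A Mathematical Theory of Evidence}. Princeton University Press.

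\bibitem[Shenoy \& Shafer, 1990]{ss90}
Shenoy, P.P., \& Shafer, G. 1990. Axioms for probability and belief-function propagation. In: \textit{Uncertainty in Artificial Intelligence 4}, 169--198. North-Holland.

\bibitem[Smets, 1990]{sm90}
Smets, P. 1990. The combination of evidence in the transferable belief model. \textit{IEEE Trans. Pattern Anal. Mach. Intell.}, \textbf{12}, 447--458.

\bibitem[Sorkin, 1994]{sor94}
Sorkin, R.D. 1994. Quantum mechanics as quantum measure theory. \textit{Modern Phys. Lett. A}, \textbf{9}, 3119--3127.

\bibitem[Weydert, 1994]{wey94}
Weydert, E. 1994. General belief measures. In: \textit{Proc. 10th Conference on Uncertainty in Artificial Intelligence}. arXiv:1302.6851.

\end{thebibliography}

\end{document}
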